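\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\OBL}{\mathrm{O}}
\newcommand{\PERM}{\mathrm{P}}
\newcommand{\To}{\Rightarrow}
\newcommand{\non}{\mathord{\sim}}
\newcommand{\pd}[1]{\mathord{+}\partial_{#1}}
\newcommand{\md}[1]{\mathord{-}\partial_{#1}}
\newcommand{\app}{\mathit{app}}
\newcommand{\dis}{\mathit{dis}}
\newcommand{\need}{\mathit{need}}
\newcommand{\Pro}{\mathrm{Pro}}
\newcommand{\Con}{\mathrm{Con}}

\title{Computing Defeasible Permissions\\ without Transforming the Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Governatori, Olivieri, Rotolo and Scannapieco extended Defeasible Logic with
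strong permissions and with chains of obligations and permissions. Their main
result is that the extension of a finite theory can be computed in time linear
in its size $S$. We give a short proof that never rewrites the theory: the
proof conditions form a network of AND and OR gates, which is evaluated with one
counter per gate. The algorithm is sound and complete for every finite theory.
It takes $O(S)$ steps under the cost convention of the original proof, where a
pass through the opposing rules weaker than a given rule is one step. When
these passes are paid for in full it takes time $O(S+W)$, where $W$ is the sum,
over the pairs in the superiority relation, of the length of the shorter head.
Some additional term is then unavoidable, because $S$ does not count that
relation.
\end{abstract}

\section{Introduction}

Whether something is permitted is seldom settled by a single norm. A library
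may oblige borrowers to return their books, fine those who do not, and excuse
from the fine those who were in hospital. To learn whether a borrower may leave
the fine unpaid, we must find which obligations are in force, which have been
violated, and which exceptions prevail. In a large normative system the cost of
doing so matters.

Governatori, Olivieri, Rotolo and Scannapieco \cite{GORS} proposed a Defeasible
Logic for such reasoning. Their main result is a sound and complete computation
of all the conclusions of a finite theory in $O(S)$ steps, where $S$ counts
rules and literal occurrences \cite[Theorems 30--32]{GORS}. Two methods have
been used for results of this kind:
\begin{itemize}
\item the theory is simplified whenever a conclusion is found, and each
simplification is shown to preserve the conclusions \cite{Maher,GORS}; in
\cite{GORS} this takes five procedures and nine lemmas, together with
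consistency properties of the logic;
\item the theory is translated into a logic program with negation, and
provability is matched with a semantics for that program
\cite{MG,Embedding,Annotated}.
\end{itemize}
We evaluate the proof conditions directly instead. The contribution has three
parts.
\begin{description}
\item[Provability and monotonicity.] A proof condition may ask that a line be
present in a proof, but never that it be absent. For a fixed theory, the
conclusions can therefore be found by forward chaining with counters, as for
Horn clauses \cite{DG}. This needs neither consistent facts nor an acyclic
superiority relation.
\item[Chains and sharing.] The condition for reaching an element of a chain is
the condition for reaching the previous element, plus one test. Naming these
conditions makes each element cost a constant.
\item[Superiority and cost.] The analysis in \cite{GORS} charges one step for a
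pass through the opposing rules weaker than a given rule. With that convention
we obtain the same bound $O(S)$, for all finite theories. Without it the bound
$O(S)$ is false in general, and we prove a bound with an explicit term for the
superiority relation.
\end{description}

Section~\ref{sec:informal} gives the idea on an example, and
Section~\ref{sec:logic} recalls the logic. The algorithm is in
Section~\ref{sec:algo} and the main theorems are in Section~\ref{sec:results}.
Sections~\ref{sec:discussion} and~\ref{sec:related}, which the proof does not
use, treat the cost convention, some variants and earlier work. No result from
the literature is assumed.

\section{Informal presentation}\label{sec:informal}

The library regulations can be written as
\[
r_1:\ \mathit{Loan}\To_\OBL \mathit{Return}\otimes\mathit{PayFine},
\qquad
r_2:\ \mathit{Hospital}\To_\PERM\neg\mathit{PayFine},
\qquad r_2>r_1 .
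\]
An $\otimes$-chain moves on to its next element when an obligation is violated.
There are also $\odot$-chains, which move on when a permission is refuted.

Let the facts be $\mathit{Loan}$ and $\mathit{Hospital}$. Both rules apply at
their first elements. Nothing opposes $\mathit{Return}$, so it is obligatory. It
is not a fact, so $r_1$ applies at its second element too. Since $r_2$ applies
and is stronger, $\neg\mathit{PayFine}$ is permitted and the obligation
$\mathit{PayFine}$ is refuted.

Each finding here, the refutation included, waits either for all or for one of
a fixed list of other findings, and none is ever withdrawn. So we can leave the
rules alone and count how many inputs each finding still awaits.

\section{The logic of obligations and strong permissions}\label{sec:logic}

We restate Definitions 1--11 of \cite{GORS}, treating the two modalities
together. A \emph{literal} is an atom or a negated atom, and $\non q$ is the
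complement of the literal $q$. The \emph{modal literals} are $\Box q$ and
$\neg\Box q$, where $\Box$ is $\OBL$ (obligation) or $\PERM$ (permission).

\begin{defn}[Theory]
A \emph{rule} $r$ has a finite set $A(r)$ of \emph{premises}, which are literals
or modal literals, and a \emph{head} $C(r)$ made of literals $c_1,\dots,c_n$,
where $n=|C(r)|\ge1$. It has one of the forms
\[
A(r)\To_\OBL c_1\otimes\dots\otimes c_m\odot c_{m+1}\odot\dots\odot c_n,
\qquad
A(r)\To_\PERM c_1\odot\dots\odot c_n,
\qquad
A(r)\leadsto c_1 .
\]
In the first form $1\le m\le n$; in the others we put $m=0$. A rule of the third
form is a \emph{defeater}. A finite \emph{theory} $D=(F,R,>)$ consists of a
finite set $F$ of literals and modal literals (the facts), a finite set $R$ of
labelled rules, and any binary relation $>$ on $R$ (superiority).
\end{defn}

Chains are taken in contracted form, as the laws for $\otimes$ and $\odot$ in
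\cite{GORS} allow: neither $c_1,\dots,c_m$ nor $c_{m+1},\dots,c_n$ contains a
repetition. Thus a literal occurs at most twice in a head. We fix $D$ and
consider only literals whose atoms occur in it.

\begin{defn}[Position]
For $1\le j\le|C(r)|$, the pair $(r,j)$ is a \emph{position for} $c_j$. It is an
\emph{$\OBL$-position} if $j\le m$, and a \emph{$\PERM$-position} if $j>m$ and
$r$ is not a defeater.
\end{defn}

Conclusions are \emph{tagged literals}: $\pd\Box q$ says that $\Box q$ is proved,
and $\md\Box q$ that it is refuted. We use them as Boolean variables, and write
$[\,\cdots]$ for the truth value of a statement about $F$, which is a constant.
A formula is \emph{true at} a set of variables if it is true when exactly those
variables are. All our formulas are built from variables and constants by
$\wedge$ and $\vee$. They are therefore \emph{monotone}: a formula true at a set
is true at every larger set.

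Each premise, $\OBL$-position or $\PERM$-position $e$ has a condition $e^+$ for
getting past it and a condition $e^-$ for being stopped by it:
\[
\begin{array}{l|l|l}
e & e^+ & e^-\\ \hline
\text{premise } l & [l\in F] & [l\notin F]\\
\text{premise } \Box l & \pd\Box l & \md\Box l\\
\text{premise } \neg\Box l & \md\Box l & \pd\Box l\\
\OBL\text{-position for } c &
  \pd\OBL c\wedge[c\notin F\text{ or }\non c\in F] & \md\OBL c\vee[c\in F]\\
\PERM\text{-position for } c & \md\PERM c & \pd\PERM c
\end{array}
\]

\begin{defn}[Applicable and discarded]\label{def:app}
Let $T$ be a set of tagged literals, and let $e$ range over the premises of $r$
and the positions $(r,k)$ with $k<j$. The position $(r,j)$ is \emph{applicable}
at $T$ if every $e^+$ is true at $T$, and \emph{discarded} at $T$ if some $e^-$
is true at $T$.
\end{defn}

The conclusion $\Box q$ is supported by the set $\Pro(\Box q)$ of
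$\Box$-positions for $q$. It is opposed by the following positions and modal
literals:
\begin{align*}
\Con(\OBL q)&=\{\text{all positions for }\non q\}, &
\widetilde{\OBL q}&=\{\neg\OBL q,\ \OBL\non q,\ \PERM\non q\},\\
\Con(\PERM q)&=\{\OBL\text{-positions for }\non q\}, &
\widetilde{\PERM q}&=\{\neg\PERM q,\ \OBL\non q\}.
\end{align*}
A position $x=(t,k)$ \emph{beats} a position $y=(s,j)$, written $x\succ y$, if
their literals are complementary, $t>s$, and either $x$ is an $\OBL$-position or
$s$ has the arrow $\To_\OBL$.

\begin{defn}[Proof and extension]\label{def:proof}
A \emph{proof} is a finite sequence of tagged literals, each satisfying its
condition below at the set of earlier lines.
\begin{description}
\item[$\pd\Box q$:] (1) $\Box q\in F$, or all of the following hold:\\
(2.1) $F\cap\widetilde{\Box q}=\emptyset$;\\
(2.2) some $x\in\Pro(\Box q)$ is applicable;\\
(2.3) every $y\in\Con(\Box q)$ is discarded or is beaten by an applicable
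position.
\item[$\md\Box q$:] (1) $\Box q\notin F$, and at least one of the following
holds:\\
(2.1) $F\cap\widetilde{\Box q}\ne\emptyset$;\\
(2.2) every $x\in\Pro(\Box q)$ is discarded;\\
(2.3) some $y\in\Con(\Box q)$ is applicable and all positions beating it are
discarded.
\end{description}
The \emph{extension} $E(D)$ is the set of tagged literals that occur in proofs.
\end{defn}

The clause numbers are those of \cite[Definitions 8--11]{GORS}. The last
requirement in the definition of $\succ$ merges their cases (2.3.2) and (2.3.3)
for obligations. It holds automatically for $y\in\Con(\PERM q)$, as their
conditions for permissions require. Sorting $E(D)$ by tag gives the four sets of
\cite[Definition 16]{GORS}. A literal $q$ is \emph{strongly permitted} if
$\pd\PERM q\in E(D)$, and \emph{weakly permitted} if $\md\OBL\non q\in E(D)$.

\section{An algorithm for the defeasible extension}\label{sec:algo}

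\subsection{Notation for the algorithm}

Our \emph{variables} are the tagged literals and two new symbols $\app(x)$,
$\dis(x)$ for each position $x$. Each variable $v$ has one clause
$v\Leftarrow\varphi_v$. The first two schemes restate Definition~\ref{def:app}
as a recursion along the head:
\begin{align}
\app(r,1)&\Leftarrow\bigwedge_{a\in A(r)}a^+, &
\app(r,j+1)&\Leftarrow\app(r,j)\wedge(r,j)^+,\label{eq:app}\\
\dis(r,1)&\Leftarrow\bigvee_{a\in A(r)}a^-, &
\dis(r,j+1)&\Leftarrow\dis(r,j)\vee(r,j)^-.\label{eq:dis}
\end{align}
The other two transcribe Definition~\ref{def:proof}:
\begin{align}
\pd\Box q\Leftarrow[\Box q\in F]\vee\Bigl(&[F\cap\widetilde{\Box q}=\emptyset]
 \wedge\bigvee_{x\in\Pro(\Box q)}\app(x)\notag\\
 &\wedge\bigwedge_{y\in\Con(\Box q)}
   \Bigl(\dis(y)\vee\bigvee_{x\succ y}\app(x)\Bigr)\Bigr),\label{eq:plus}\\
\md\Box q\Leftarrow[\Box q\notin F]\wedge\Bigl(&[F\cap\widetilde{\Box q}\ne\emptyset]
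 \vee\bigwedge_{x\in\Pro(\Box q)}\dis(x)\notag\\
 &\vee\bigvee_{y\in\Con(\Box q)}
   \Bigl(\app(y)\wedge\bigwedge_{x\succ y}\dis(x)\Bigr)\Bigr).\label{eq:minus}
\end{align}

The \emph{network} of $D$ is these clauses drawn as a directed graph. Each
occurrence of a conjunction or disjunction is a \emph{gate}, with an incoming
\emph{wire} from each argument. True is a conjunction without arguments, and
false a disjunction without arguments. Each variable $v$ is one $\vee$-gate,
shared by all occurrences of $v$, whose only input is the gate of $\varphi_v$.
The network may have cycles.

\subsection{The algorithm}

\begin{algorithm}[H]
\caption{\textsc{Propagate}}\label{alg:main}
\begin{algorithmic}[1]
\Require A finite theory $D$.
\Ensure The extension $E(D)$.
\State build the network of $D$
\State $\need(g)\gets$ the number of wires entering $g$, for every $\wedge$-gate $g$
\State $\need(g)\gets1$, for every $\vee$-gate $g$
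\State $L\gets$ a list of the gates $g$ with $\need(g)=0$
\For{each gate $g$ of $L$ in order, including those appended below}
  \For{each wire from $g$ to a gate $h$}
    \State $\need(h)\gets\need(h)-1$
    \State \textbf{if} $\need(h)=0$ \textbf{then} append $h$ to $L$
  \EndFor
\EndFor
\State \Return the tagged literals in $L$
\end{algorithmic}
\end{algorithm}

We say that lines 6--8 \emph{process} $g$. Counters only decrease, so each gate
enters $L$ at most once. Hence the algorithm terminates, and it follows each wire
at most once. From now on $L$ is the final list.

\subsection{Properties of propagation}

We need two lemmas. Each is a single induction, given in
Appendix~\ref{sec:appendix}. The first says that the counters carry out forward
chaining on the clauses.

\begin{lem}\label{lem:prop}
Let $v$ be a variable.
\begin{enumerate}
\item[(a)] If $v$ is in $L$, then $\varphi_v$ is true at the set of variables
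preceding $v$ in $L$.
\item[(b)] If $\varphi_v$ is true at the set of variables in $L$, then $v$ is in
$L$.
\end{enumerate}
\end{lem}

The second says that the new variables have their intended meaning.

\begin{lem}\label{lem:pos}
Let $V$ be the set of variables in an initial segment of $L$, and $T$ the set of
tagged literals in $V$. If $\app(x)\in V$, then $x$ is applicable at $T$. If
$\dis(x)\in V$, then $x$ is discarded at $T$. When the segment is all of $L$,
both converses hold.
\end{lem}

\section{Computational results}\label{sec:results}

\begin{defn}[Size]
The \emph{size} $S$ of $D$ is $|R|$ plus the number of literal occurrences in $F$
and $R$, as in \cite[Definition 29]{GORS}. We also put
\[
W=\sum_{t>s}\min\bigl(|C(t)|,|C(s)|\bigr).
\]
\end{defn}

We work on a random access machine, with atoms and rules numbered consecutively
and $>$ given as a list of pairs. Let $q$ be a literal in the head of a rule $r$.
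A \emph{sweep} runs through
\[
\{\,s\in R:\ \non q\text{ occurs in }C(s)\text{ and }r>s\,\}
\]
and spends a bounded number of steps on each member. Line 15 of Algorithm 5 in
\cite{GORS} is a sweep, which inserts each member into a set, and the proof of
Theorem 31 there charges constant time for it. Our sweeps attach wires or
decrease counters instead. We give the cost both with and without this
convention.

\begin{thm}\label{thm:cost}
For every finite theory $D$ of size $S$:
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:main} makes at most $3S$ sweeps and $O(S)$ other
steps. Its complexity is thus $O(S)$ when a sweep counts as one step.
\item[(b)] With all steps counted, it runs in time $O(S+W)$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) There are $O(S)$ literals, premises and positions, so \eqref{eq:app} and
\eqref{eq:dis} have total length $O(S)$. Call the wires entering the gates
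$\bigvee_{x\succ y}$ and $\bigwedge_{x\succ y}$ \emph{superiority wires}. A
position belongs to at most one set $\Pro(\Box q)$ and at most two sets
$\Con(\Box q)$. Hence \eqref{eq:plus} and \eqref{eq:minus} contribute $O(S)$
gates and, apart from superiority wires, $O(S)$ wires. After storing $F$ in an
array and distributing the positions into lists by literal, we build all this in
$O(S)$ steps. Propagation along these wires also takes $O(S)$ steps.

Now let $x$ be a position for $q$ in a rule $r$. The superiority wires leaving
$\app(x)$ and $\dis(x)$ correspond to positions $y$ for $\non q$ in rules $s$
with $r>s$. There are at most two such $y$ for each $s$, and at most four wires
for each $y$. So one sweep creates these wires and counts them at their targets,
one follows them if $\app(x)$ is processed, and one if $\dis(x)$ is processed.
This is at most three sweeps per position.

(b) A pair $t>s$ yields at most $2\min(|C(t)|,|C(s)|)$ pairs $(x,y)$ of positions
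for complementary literals, with $x$ in $t$ and $y$ in $s$. Once these are listed
under their first components, all sweeps together take time $O(S+W)$. To list
them, assign each pair $t>s$ to the rule with the longer head, breaking ties
arbitrarily. For each rule $r$ in turn, enter its positions in an array indexed
by literals. For each pair assigned to $r$, look up the complement of every
literal in the head of the other rule. Then erase the entries of $r$. Entering
and erasing cost $O(S)$ in total, and the lookups cost $O(W)$.
\end{proof}

\begin{thm}\label{thm:correct}
Algorithm~\ref{alg:main} is sound and complete: for every finite theory $D$ it
returns $E(D)$. In the order of $L$, its output is itself a proof.
\end{thm}

\begin{proof}
For a tagged literal $v$, the formula $\varphi_v$ becomes the proof condition for
$v$ at $T$ when $\app(x)$ and $\dis(x)$ are read as ``$x$ is applicable at $T$''
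and ``$x$ is discarded at $T$''.

\emph{Soundness.} Let $v$ be a tagged literal in $L$, let $V$ be the set of
variables preceding it, and let $T$ be the set of tagged literals in $V$. By
Lemma~\ref{lem:prop}(a), $\varphi_v$ is true at $V$. By Lemma~\ref{lem:pos} and
monotonicity, the proof condition for $v$ holds at $T$. So the output is a proof.

\emph{Completeness.} Let $V$ be the set of all variables in $L$, and $T$ the
output. Suppose that some proof has a line outside $T$, and let $v$ be the first.
Its proof condition holds at a subset of $T$, hence at $T$ by monotonicity. By the
converses in Lemma~\ref{lem:pos}, $\varphi_v$ is true at $V$. Then $v\in T$ by
Lemma~\ref{lem:prop}(b), a contradiction.
\end{proof}

Theorems~\ref{thm:cost}(a) and~\ref{thm:correct} together are the main result of
\cite{GORS}, with \textsc{Propagate} in place of its five procedures.

\section{Discussion: cost and scope}\label{sec:discussion}

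\subsection{The cost of the superiority relation}

Theorem~\ref{thm:cost}(b) often gives a linear bound with no convention. If each
rule is superior to at most $d$ rules, then $W\le dS$. If heads have length at
most $k$, then $W\le k\,|{>}|$, so for fixed $k$ the time is linear in the whole
input. For unrestricted theories, the convention cannot be dropped from part (a).

\begin{prop}\label{prop:lower}
Deciding whether $\pd\OBL q\in E(D)$ deterministically requires $\Omega(S^2)$
accesses to $>$ in the worst case, whether $>$ is accessed by membership tests or
given as an unordered list of pairs. This holds even for acyclic $>$ and heads of
length one.
\end{prop}

\begin{proof}
Take $n\ge2$, no facts, and rules $t_i:\ \To_\OBL q$ and $s_j:\ \To_\OBL\neg q$
for $1\le i,j\le n$, so that $S=4n$. Allow only pairs $t_i>s_j$. Then $\pd\OBL q$
is provable exactly when every $s_j$ has a superior.

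Answer a new test of $(t_i,s_j)$ positively just when it is the last untested
pair with that $s_j$. While some pair is untested, including all untested pairs
makes $\pd\OBL q$ provable, and excluding them all makes it unprovable. So $n^2$
tests are needed.

For lists, supply the $n(n-1)$ pairs with $j\ge2$. Replacing any one entry by
$(t_1,s_1)$ changes the answer, so every entry must be read.
\end{proof}

One might still hope for time $O(S+|{>}|)$ with chains of unbounded length. We
neither prove nor refute this, but it would have a consequence outside logic.

\begin{prop}
If extensions of finite theories can be computed in time $O(S+|{>}|)$, then one
can decide in time $O(n^2)$ whether the Boolean product of two $n\times n$
matrices $M,N$ has all entries equal to $1$.
\end{prop}

\begin{proof}
Take the facts $\neg\PERM\neg q_1,\dots,\neg\PERM\neg q_n$. For each nonzero
column $k$ of $M$, let $t_k$ be a $\To_\OBL$ rule without premises whose head is
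the $\otimes$-chain of the $q_i$ with $M_{ik}=1$, in increasing order of $i$. Add
$s_j:\ \To_\PERM\neg q_1\odot\dots\odot\neg q_n$ for $1\le j\le n$, and let
$t_k>s_j$ exactly when $N_{kj}=1$. This theory is built in time $O(n^2)$, and
$S+|{>}|=O(n^2)$.

The facts make every $\pd\PERM\neg q_i$ unprovable, so no position $(s_j,i)$ is
ever discarded. Thus $\pd\OBL q_i$ requires that $(s_j,i)$ be beaten for every
$j$, which says that row $i$ of $MN$ consists of ones. Conversely, if all entries
of $MN$ are $1$, then $\pd\OBL q_1,\dots,\pd\OBL q_n$ is a proof: at line $i$ all
positions for $q_i$ are applicable, and each $(s_j,i)$ is beaten by one of them.
So it suffices to check whether the extension contains every $\pd\OBL q_i$.
\end{proof}

This matrix problem includes deciding whether a graph has diameter at most two
(see \cite{GLZ}), and we know of no $O(n^2)$ algorithm for it.

\subsection{Variants of the logic}

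Definitions 35 and 36 of \cite{GORS} let defeaters support strong permissions.
This changes only $\Pro(\PERM q)$. A position still lies in at most one set
$\Pro(\Box q)$, so both theorems hold with the same proofs. All three concepts of
permission in that paper are therefore covered.

As printed, clause (2) of \cite[Definition 7]{GORS} lets any $\OBL$-position of
$r$ discard $(r,j)$, whereas the explanation after it speaks only of earlier
ones. We followed the explanation. To obtain both theorems for the printed
clause, continue \eqref{eq:dis} up to index $m+1$ when $m=n$, and write
$\dis(r,\max(j,m+1))$ for $\dis(r,j)$ in \eqref{eq:plus} and \eqref{eq:minus}.

We do not claim that the procedures of \cite{GORS} are correct as printed. With
no facts and the single rule $a\To_\OBL b$, the conclusion $\md\OBL b$ is
provable because $a\notin F$. Those procedures miss it, since they delete a rule
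on account of a non-modal premise only when its complement is a fact.

\section{Summary and related work}\label{sec:related}

We computed the extension of any finite theory by writing its proof conditions as
a monotone network and propagating through it once. Correctness follows by
comparing the network with the definitions, and the cost by counting wires.

The logic and the linear bound are due to Governatori, Olivieri, Rotolo and
Scannapieco \cite{GORS}. Their method descends from Maher's proof \cite{Maher} for
non-modal Defeasible Logic, which measures a theory by all its symbols. Maher
first eliminates defeaters and superiority by the transformations of \cite{ABGM},
and then justifies a transition system that simplifies the remaining rules. Both
arguments must show that deleting a premise or a rule preserves every conclusion,
and \cite{GORS} must do the same for shortening a chain. These proofs of
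equivalence, and the coherence and consistency properties on which they rest, are
not needed here because the theory never changes.

The closest work in spirit is the meta-program approach. Maher and Governatori
\cite{MG} characterised defeasible conclusions by a fixed point and by Kunen's
semantics for a logic program; see also \cite{Embedding}. Governatori and Maher
\cite{Annotated} bound the complexity of an annotated logic by grounding such a
program and evaluating it in linear time. Rule bodies are repeated in that
grounding, and the bound they prove is quadratic. Maher \cite{Datalog} compiles a
non-modal defeasible logic into Datalog with negation, and Governatori \cite{ASP}
implements Defeasible Deontic Logic as an answer set meta-program. Reading proof
conditions as clauses is thus an established idea. Our clauses treat refutations
as variables in their own right, so no semantics for negation is involved, and
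they share the prefixes of chains.

The algorithmic tools are classical. The counters are those of Dowling and
Gallier \cite{DG}, in the form used for Boolean graphs by Andersen
\cite{Andersen}. Marking the longer head and scanning the shorter one adapts the
triangle listing method of Chiba and Nishizeki \cite{CN}. What this paper adds is
the direct reduction of the deontic logic to these tools, and the account of what
its superiority relation costs.

\appendix
\section{Appendix}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:prop}]
By the choice of counters, an $\wedge$-gate enters $L$ exactly when all its
incoming wires have been followed, and an $\vee$-gate exactly when the first has.
Let $L'$ be an initial segment of $L$, and $V$ the set of variables in it. For
each occurrence $\psi$ of a subformula of a right-hand side we claim:
\begin{quote}
if the gate of $\psi$ is in $L'$, then $\psi$ is true at $V$; if $L'=L$, the
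converse also holds.
\end{quote}
We use induction on $\psi$. For a variable, the claim is the definition of $V$.
Let $\psi$ be a conjunction, possibly empty. If its gate is in $L'$, then the
gates of all its arguments occur earlier, so all its arguments are true at $V$.
Conversely, if $L'=L$ and all its arguments are true at $V$, then their gates are
in $L$. Every gate in $L$ is processed, so the gate of $\psi$ enters $L$. For a
disjunction, replace ``all'' by ``at least one of''.

The only input of $v$ is the gate of $\varphi_v$. Part (a) follows by applying
the claim to $\varphi_v$ and the segment preceding $v$. Part (b) follows by
applying the converse to $\varphi_v$: its gate is in $L$, and processing it
appends $v$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pos}]
The conditions $e^+$ and $e^-$ contain no variables except tagged literals, so
each has the same value at $V$ as at $T$. By Definition~\ref{def:app}, $(r,1)$ is
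applicable at $T$ exactly when $\bigwedge_{a\in A(r)}a^+$ is true at $T$.
Likewise, $(r,j+1)$ is applicable at $T$ exactly when $(r,j)$ is applicable at $T$
and $(r,j)^+$ is true at $T$. This is the recursion \eqref{eq:app}, and we use
induction on the index of $x$.

If $\app(x)\in V$, then $\varphi_{\app(x)}$ is true at $V$ by
Lemma~\ref{lem:prop}(a) and monotonicity. So $x$ is applicable at $T$, directly
at index $1$ and by the induction hypothesis at later indices. Conversely, let the
segment be $L$ and let $x$ be applicable at $T$. Then $\varphi_{\app(x)}$ is true
at $V$, again directly or by the induction hypothesis, and
Lemma~\ref{lem:prop}(b) gives $\app(x)\in V$.

The argument for $\dis(x)$ uses \eqref{eq:dis}, with disjunctions in place of
conjunctions and $e^-$ in place of $e^+$.
\end{proof}

\end{document}
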